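# Exact Finite Reduction of Convex Semi-Infinite Programs on an Infinite Time Horizon with Periodic, Algebraic or Generic Modes

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex problems in $\mathbb R^n$ whose constraint at time $t$ is a semialgebraic condition on the decision vector and the modes of a linear dynamical system. Time runs through $\mathbb N$ or $[0,\infty)$, and truncations of the horizon need not even approximate the optimal value. We show that one hidden constraint repairs this: violations must have density zero. Together with at most $n$ instants ($n$ unit intervals in continuous time), it gives the exact value of a consistent problem, with no constraint qualification. We prove this in three situations: periodic oscillations; discrete time with algebraic data, when no power of $t$ multiplies an aperiodic oscillation; and real data without powers of $t$, for frequencies outside a set of Hausdorff codimension at least one. In discrete time the hidden constraint is semialgebraic. In the algebraic situation, deciding consistency over the reals or the integers is no harder than testing a single point, and it is decidable in every dimension if there is at most one independent frequency. For some exceptional frequencies, no convex semialgebraic hidden constraint suffices.

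**Keywords** Semi-Infinite Programming (SIP) · non-compact index set · hidden constraint · immobility order · Constraint Qualification (CQ) · linear recurrence · Subspace Theorem

**Mathematics Subject Classification** 90C25 · 90C34 · 11B37 · 11J87

## 1 Introduction

A convex SIP problem in $n$ variables with continuous data, a compact index set and a Slater point has the same value as a subproblem with at most $n$ constraints [2–4]. Without a Slater point this can fail. Kostyukova and Tchemisova [1] attribute the failure to *hidden constraints*, which follow from the whole system but from none of its finite parts. They find these constraints for compact index sets with finitely many immobile indices, all of order at most one. Among their open directions are higher orders and non-compact index sets, where the customary Farkas–Minkowski CQ fails in simple examples.

A basic non-compact index set is time. The initial states from which a linear system satisfies given constraints forever form its maximal output admissible set. In discrete time, Gilbert and Tan [5] showed that a finite horizon describes this set if the system is observable and asymptotically stable and the constraint set is a bounded neighbourhood of the origin. These hypotheses exclude undamped oscillations and equilibria on the boundary of the constraints. In such cases $t=\infty$ behaves like an immobile index, but no Taylor expansion is available there.

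For arbitrary index sets there are methods based on closures of cones, elimination, compactification and approximate subdifferentials [3, 6–9]. They express the missing constraints through limits, which in general have no finite description. Sums of exponentials have also been treated by polynomial approximation [10].

The aim of this paper is an exact reduction for such problems. Let $E$ be the set of points whose violations have density zero. Under any one of Assumptions 1–3 below (periodic, algebraic or generic modes, the last two with restrictions on powers of $t$), we prove the following.

- The set $E$ and a finite horizon determine consistency, the affine hull of the feasible set and the optimal value. No CQ, stability or boundedness is required. The statement about the value extends to integer variables.
- In discrete time, $E$ is semialgebraic. For convex polynomial constraints, it can be replaced by explicit equalities and inequalities indexed by compact tori, with immobility orders of any size.
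- Under Assumption 2, a finite optimal value is algebraic if the objective is semialgebraic over the algebraic numbers, and deciding consistency reduces to testing single points.

The closest earlier work concerns termination of linear loops [11–13]. It asks whether *some* trajectory satisfies the constraints forever. For that question it is enough to find a trajectory that satisfies them eventually, since one can restart it later. An objective function or a constraint on the initial state makes restarting impossible.

For diagonalizable matrices and linear constraints, Ouaknine, Sousa Pinto and Worrell [12] showed that the eventually feasible algebraic points are the algebraic points of a convex semialgebraic set; see also [14–16]. Propositions 3.2 and 3.3 adapt the technique of these papers. Our contributions are the passage from eventual feasibility to exact finite reduction, its integer version, and the treatment of generic frequencies, which includes continuous time.

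Section 2 states the problem and the assumptions. Section 3 studies the hidden constraint, and Section 4 derives the optimality criteria. Section 5 treats integer variables, algebraic data and linear loops. Examples are given in Section 6, open questions in Section 7 and conclusions in Section 8.

## 2 Convex SIP Problem on an Infinite Horizon

Let $T=\mathbb N=\{0,1,\dots\}$ or $T=[0,\infty)$. Given $\alpha\in\mathbb R^m$ and $\omega\in\mathbb R^d$, put
$$u(t):=(t,\ e^{\alpha_1t},\dots,e^{\alpha_mt},\ e^{i\omega_1t},\dots,e^{i\omega_dt}).$$
We identify $\mathbb C$ with $\mathbb R^2$ and call the last $d$ coordinates *phases*. Consider the problem
$$\text{(SIP)}:\qquad \min\ c(x)\quad\text{s.t.}\quad x\in\Omega,\quad x\in C(t):=\{x\in\mathbb R^n:(x,u(t))\in S\}\quad\forall t\in T.$$
Throughout, $c:\mathbb R^n\to\mathbb R$ is convex, $\Omega$ and $S$ are semialgebraic, and $\Omega$ and all $C(t)$ are convex. These sets need not be closed or bounded. Denote the feasible set by $X$, and put $v:=\inf_Xc$, with $\inf\emptyset=+\infty$.

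This model covers convex semialgebraic constraints on trajectories $e^{At}x$ or $A^tx$. By quantifier elimination, it also allows a second index ranging over any semialgebraic set.

Let $I=\{0\}$ in discrete time and $I=[0,1]$ in continuous time. Put $C_k:=\bigcap_{y\in I}C(k+y)$ for $k\in\mathbb N$.

**Definition 2.1** A point $x\in\Omega$ is *eventually feasible* if it belongs to all but finitely many $C_k$. The *hidden constraint set* and its truncations are
$$E:=\{x\in\Omega:\ \#\{k<N:x\notin C_k\}=o(N)\},\qquad E_K:=E\cap C_0\cap\dots\cap C_K.$$

A union of two sets of density zero has density zero, so $E$ is convex. Clearly $X=\bigcap_KE_K$.

Put $\theta_j:=e^{i\omega_j}$, and let $\mathbb A$ be the field of real algebraic numbers. The following assumptions are *alternatives*.

**Assumption 1.** *There is a positive $P\in T$ with $e^{i\omega_jP}=1$ for all $j$.*

**Assumption 2.** *Time is discrete, $\Omega$ and $S$ are described by polynomials over $\mathbb A$, and all $e^{\alpha_j}$ and $\theta_j$ are algebraic. In the polynomials describing $S$, no monomial contains both the coordinate $t$ and a phase whose $\theta_j$ is not a root of unity.*

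**Assumption 3.** *The set $S$ does not depend on the coordinate $t$ of $u$, $d\ge1$, and $\omega$ lies outside the set $\mathcal N$ of Proposition 3.4. This set depends only on $T,\Omega,S,\alpha$ and has Hausdorff dimension at most $d-1$.*

We shall use three groups of known results.

**Fact 2.1** *Let $b_j,\gamma_j$ $(1\le j\le N)$ be nonzero algebraic numbers with $|\gamma_j|=1$, and suppose that no quotient $\gamma_i/\gamma_j$, $i\ne j$, is a root of unity. Then, for every $\varepsilon>0$,*
$$\Big|\sum_jb_j\gamma_j^l\Big|\ge e^{-\varepsilon l}\quad\text{for all large } l.$$
*If all $\gamma_j$ are integer powers of one algebraic number $\gamma$, a threshold for $l$ is computable.*

The first part follows from the Subspace Theorem and is due to Evertse [17] and to van der Poorten and Schlickewei; see [18, Appendix]. For the second, factor the sum as a Laurent polynomial in $\gamma^l$ and apply Baker's theorem [19] to the factors $\gamma^l-\beta$.

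**Fact 2.2** [20, 21] *The expansions $\mathbb R_{\rm an,exp}$ and $\mathbb R_{\rm an}^{\mathbb R}$ of the real field by restricted analytic functions and, respectively, the exponential or all real powers are o-minimal. In particular, they admit definable choice, Sard's theorem and finite $C^1$ Whitney stratifications, and $\dim(\operatorname{cl}B\setminus B)<\dim B$ for nonempty definable $B$. Moreover:*

*(a) if $\varrho$ is definable in $\mathbb R_{\rm an}^{\mathbb R}$ and $\varrho(\tau)\to0$ as $\tau\downarrow0$, then $|\varrho(\tau)|<\tau^\gamma$ for some $\gamma>0$ and all small $\tau$;*

*(b) in a uniformly bounded definable family of subsets of $\mathbb R^d$ of dimension less than $d$, each member meets $O(\delta^{1-d})$ cubes of a grid of mesh $\delta\le1$, uniformly in the family.*

**Fact 2.3** (Lovász; see [22]) *If a nonempty open convex set $G\subset\mathbb R^N$ contains no integer point, there are finitely many nonconstant affine functions $\ell_i$, negative on $G$, such that every integer point satisfies $\ell_i\ge0$ for some $i$.*

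## 3 The Hidden Constraint and its Properties

The first proposition uses only convexity. It is classical that a compact family of linear inequalities with a Slater point generates a closed cone [3, 6]. Here both compactness and the Slater point are deduced.

**Proposition 3.1** *Let $M\subset\mathbb R^n$ be an affine subspace such that, for every $K$, the eventually feasible points of $E_K\cap M$ are dense in $E_K\cap M$. Then:*

*(a) $\operatorname{aff}(E_K\cap M)=\operatorname{aff}(X\cap M)$ for all large $K$, where $\operatorname{aff}\emptyset=\emptyset$;*

*(b) if a convex set $D\subset M$ is open in $M$ and misses $X$, then it misses $E_K$ for all large $K$.*

*Proof.* We may suppose that all sets $E_K\cap M$ are nonempty. Their affine hulls decrease, so they equal a fixed space $L$ for $K\ge K_0$. If $L$ is a point, then $X\cap M=L$ and we are done.

Otherwise, choose coordinates in $L$ and take interiors in $L$. Identify an affine function $\ell(x)=a^Tx+b$ on $L$ with the vector $(a,b)$. Let $H_*$ be the set of unit vectors $\ell$ with $\ell\le0$ on $E_{K_0}\cap M$. For $k>K_0$, let $H_k$ be the set of unit vectors with $\ell\le0$ on $C_k\cap L$. Put
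$$H:=H_*\cup\bigcup_{k>K_0}H_k .$$

The set $H$ is compact. Indeed, each piece is compact. If $\ell_j\in H_{k_j}$, $k_j\to\infty$ and $\ell_j\to\ell$, then $\ell\le0$ at every eventually feasible point of $L$. By the density hypothesis, $\ell\in H_*$.

Any finitely many elements of $H$ are nonpositive on one set $E_K\cap M$ with $K\ge K_0$. Being nonzero, they are negative on its nonempty interior. Hence the compact set $\operatorname{conv}H$ does not contain $0$, and the convex cone $\Gamma$ generated by $H$ is closed.

By strict separation, there is $(\bar x,\lambda)$ with $a^T\bar x+b\lambda\le-1$ for all $(a,b)\in H$. Since $(0,-1)\in H$, we have $\lambda\ge1$. Therefore $\tilde x:=\bar x/\lambda$ is an interior point of
$$X':=\{x\in L:\ell(x)\le0\ \ \forall\ell\in H\}=\operatorname{cl}(E_{K_0}\cap M)\cap\bigcap_{k>K_0}\operatorname{cl}(C_k\cap L).$$
A convex set contains the interior of its closure. Thus $\operatorname{int}X'\subset X\cap M\subset X'$, which proves (a).

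For (b), we may suppose $D\cap L\ne\emptyset$. There is an affine function $\ell=(a,b)$ that is nonpositive on $X\cap M$, hence on $X'$, and positive on $D\cap L$.

Suppose $\ell\notin\Gamma$. Then some $(x',\lambda')$ has a nonpositive inner product with every element of $H$, while $a^Tx'+b\lambda'>0$. Necessarily $\lambda'\ge0$. After adding a small positive multiple of $(\tilde x,1)$, we may suppose $\lambda'>0$. Then $x'/\lambda'\in X'$ and $\ell(x'/\lambda')>0$, a contradiction.

So $\ell$ is a finite nonnegative combination of elements of $H$. It is therefore nonpositive on some $E_K\cap M$ with $K\ge K_0$, and this set misses $D$. □

We shall verify the following property under each of the three assumptions.

**(D)** *The hypothesis of Proposition 3.1 holds for every affine subspace $M$ defined over $\mathbb Q$, including $\mathbb R^n$.*

We first describe $E$ in discrete time. Let $P$ be the order of the torsion subgroup of the multiplicative group generated by $\theta_1,\dots,\theta_d$. The group $\mathcal G$ generated by the $\theta_j^P$ is torsion-free. By the Kronecker–Weyl theorem, $(\theta^{Pl})_{l\in\mathbb N}$ is equidistributed in
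$$\Theta_0:=\{\zeta\in\mathbb C^d:\ |\zeta_j|=1\ \forall j,\ \ \zeta^\mu=1\text{ whenever }\mu\in\mathbb Z^d,\ \theta^{P\mu}=1\}.$$
This is a connected torus, since its character group is isomorphic to $\mathcal G$. Put $\Theta_r:=\theta^r\Theta_0$ for $0\le r<P$. A polynomial that is not identically zero on $\Theta_r$ vanishes there only on a closed null set.

The set $S$ is given by a Boolean formula in the signs of finitely many polynomials $p$. Each has an expansion
$$p(x,u(k))=\sum_{i=1}^{N}w_i(k)\,p_i(x,\theta^k),\qquad w_i(k)=k^{e_i}\sigma_i^k,\tag{1}$$
where the $p_i$ are polynomials, $\sigma_i>0$, and the pairs $(\sigma_i,e_i)$ decrease strictly in lexicographic order.

Define the *asymptotic sign* of $p$ at $(x,\zeta)$ as the sign of the first nonzero number $p_i(x,\zeta)$, or as $0$ if there is none. Let $S_\infty$ be the semialgebraic set of pairs $(x,\zeta)$ whose asymptotic signs satisfy the formula of $S$.

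**Proposition 3.2** *If $T=\mathbb N$, then*
$$E=\big\{x\in\Omega:\ \{\zeta\in\Theta_r:(x,\zeta)\in S_\infty\}\text{ is dense in }\Theta_r\text{ for each }r\big\}.\tag{2}$$
*Hence $E$ is semialgebraic. Under Assumption 2, it is defined over $\mathbb A$ and can be computed from the data.*

*Proof.* Fix $x\in\Omega$ and $r$, and consider only $k\equiv r\pmod P$. If all coefficients $p_i(x,\cdot)$ of a polynomial $p$ vanish identically on $\Theta_r$, then its true and asymptotic signs are both zero. For every other $p$, let $p_*$ be the first coefficient that does not vanish identically, and let $w_*$ be its weight. Then
$$p(x,u(k))=w_*(k)\big(p_*(x,\theta^k)+o(1)\big).\tag{3}$$

Let $Z\subset\Theta_r$ be the union of the zero sets of the functions $p_*(x,\cdot)$. For each neighbourhood of $Z$, the true and asymptotic signs agree for all large $k$ with $\theta^k$ outside that neighbourhood.

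The set $V:=\{\zeta\in\Theta_r\setminus Z:(x,\zeta)\notin S_\infty\}$ is open in $\Theta_r$. By equidistribution, the violations have positive lower density if $V\neq\emptyset$, and density zero if $V=\emptyset$. This proves (2).

The remaining statements follow by quantifier elimination, because the multiplicative relations among given algebraic numbers can be computed [23]. □

**Proposition 3.3** *Under Assumption 1, all points of $E$ are eventually feasible. Under Assumption 2, all points of $E\cap\mathbb A^n$ are. In both cases (D) holds.*

*Proof.* Under Assumption 1, let $P$ be the period given there, and fix $x\in\Omega$. The set of $s\ge0$ such that
$$\big(x,\ s+y,\ (e^{\alpha_j(s+y)})_j,\ (e^{i\omega_jy})_j\big)\in S\qquad\forall y\in T\cap[0,P]$$
is definable in $\mathbb R_{\rm an,exp}$. It therefore contains or misses a half-line. Taking $s\in P\mathbb N$, we see that either $x$ is eventually feasible, or it violates a constraint in every late period. In the second case $x\notin E$.

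Under Assumption 2, let $x\in E\cap\mathbb A^n$ and use the notation of the previous proof. If $w_*$ contains a positive power of $k$, then $p_*$ involves only phases that are roots of unity. So $p_*(x,\cdot)$ is a nonzero constant on $\Theta_r$.

Otherwise, the remainder in (3) is exponentially small. Moreover,
$$p_*(x,\theta^{Pl+r})=\sum_jb_j\gamma_j^l$$
is a nonempty sum with nonzero algebraic $b_j$ and distinct $\gamma_j\in\mathcal G$. Since $\mathcal G$ is torsion-free, Fact 2.1 applies. With a small $\varepsilon$, it shows that this sum eventually exceeds the remainder in modulus.

Thus, for all large $k$, we have $\theta^k\notin Z$, and the true and asymptotic signs agree. Since $V=\emptyset$ for every $r$, the point $x$ is eventually feasible. Finally, $E_K\cap M$ is semialgebraic over $\mathbb A$, so its algebraic points are dense in it. □

For real data, we replace arithmetic by a covering argument. The difficulty is that the points to be tested move with $\omega$, because $E_K$ does.

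**Proposition 3.4** *Fix $T,\Omega,S,\alpha$, with $S$ independent of the coordinate $t$ and $d\ge1$. There is a set $\mathcal N\subset\mathbb R^d$ of Hausdorff dimension at most $d-1$ such that, for $\omega\notin\mathcal N$, property (D) holds and $E$ is definable in $\mathbb R_{\rm an}^{\mathbb R}$.*

*Proof.* Definability refers to $\mathbb R_{\rm an}^{\mathbb R}$. It suffices to consider $\omega$ in a bounded open cube $W$. Put $\Phi:=[0,2\pi]^d$.

*Step 1: a dichotomy.* For a bounded definable set $B\subset\mathbb R^N\times(0,1]$, put
$$Z(B):=\{z:(z,0)\in\operatorname{cl}B\}.$$
Then either $\dim Z(B)<N$, or $B\supset O\times(0,\delta)$ for some nonempty open $O$ and some $\delta>0$.

Indeed, the boundary of $B$ in $\mathbb R^N\times(0,\infty)$ has dimension at most $N$. So the points $(z,0)$ in the closure of this boundary form a set of dimension less than $N$. If $\dim Z(B)=N$, choose $z\in Z(B)$ outside that set. A small open half-box at $(z,0)$ meets $B$ and misses its boundary, hence lies in $B$.

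*Step 2: description of $E$.* Let $B(x,\omega)$ be the set of $(\varphi,\tau)\in\Phi\times(0,1]$ such that
$$\big(x,\ (\tau^{-\alpha_j}e^{\alpha_jy})_j,\ (e^{i(\varphi_j+\omega_jy)})_j\big)\notin S\quad\text{for some }y\in I.$$
This family is definable. We have $x\notin C_k$ iff $(k\omega\bmod2\pi,\ e^{-k})\in B(x,\omega)$.

Include in $\mathcal N$ the countably many hyperplanes on which $2\pi,\omega_1,\dots,\omega_d$ are rationally dependent. For all other $\omega$, the sequence $k\omega\bmod 2\pi$ is equidistributed. By Step 1, $E$ then equals
$$E^\omega:=\{x\in\Omega:\ \dim Z(B(x,\omega))<d\}.$$
The sets $E^\omega$ form a definable family over $W$. For fixed $K$, so do the sets $E^\omega_K:=E^\omega\cap C_0\cap\dots\cap C_K$.

For each $K$, each rational $M$ and each open rational box $U$, choose a definable selection
$$\xi(\omega)\in E_K^\omega\cap M\cap U$$
on the set $W_\xi$ where the right side is nonempty. There are countably many selections. It remains to show, for one of them, that the frequencies $\omega\in W_\xi$ for which $\xi(\omega)$ is not eventually feasible form a set of Hausdorff dimension at most $d-1$.

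*Step 3: transversality.* Put
$$B:=\{(\omega,\varphi,\tau):\ \omega\in W_\xi,\ (\varphi,\tau)\in B(\xi(\omega),\omega)\}.$$
Since $\xi(\omega)\in E^\omega$, the second alternative of Step 1 is impossible. Thus the compact set $Z:=Z(B)$ has dimension less than $2d$.

Take a Whitney stratification of $Z$. Include in $\mathcal N$ the closure of the set of critical values of $(\omega,\varphi)\mapsto\omega$ on the strata. It has dimension less than $d$. Its complement in $W$ is a countable union of compact cubes; let $Q$ be one of them.

We claim that there is $\eta_0>0$ such that $Z\cap(Q\times\mathbb R^d)$ contains no set
$$\{(\omega_0+\eta\varphi,\varphi):\varphi\in O\},\qquad \omega_0\in\mathbb R^d,\quad 0\le\eta\le\eta_0,\quad O\ne\emptyset\text{ open}.\tag{4}$$

Otherwise, there are such sets with $\eta_\nu\to0$. After shrinking them and passing to a subsequence, they lie in a single stratum. Choose points $z_\nu$ in them. We may suppose that $z_\nu\to z\in Z\cap(Q\times\mathbb R^d)$ and that the tangent spaces of the stratum at $z_\nu$ converge to a proper subspace $\Pi$ of $\mathbb R^{2d}$.

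These tangent spaces contain all vectors $(\eta_\nu h,h)$, so $\Pi\supset\{0\}\times\mathbb R^d$. By Whitney's condition (a), $\Pi$ also contains the tangent space of the stratum through $z$, which projects onto the first factor. Hence $\Pi=\mathbb R^{2d}$, a contradiction.

*Step 4: covering.* For $0\le\eta\le\eta_0$, put
$$F(\omega_0,\eta,\tau):=\{\varphi\in\Phi:\ \omega_0+\eta\varphi\in Q,\ (\omega_0+\eta\varphi,\varphi,\tau)\in B\}.$$
These sets are nonempty only for $\omega_0$ in a bounded set. Let $\varrho(\tau)$ be the supremum, over $\omega_0$ and $\eta$, of the radii of balls contained in them, or $0$ if there are no such balls.

We have $\varrho(\tau)\to0$ as $\tau\downarrow0$, since otherwise a limit of balls would give a set (4) in $Z\cap(Q\times\mathbb R^d)$. By Fact 2.2(a), $\varrho(\tau)<\tau^\gamma$ for small $\tau$. Hence every grid cube of side $\delta=2\tau^\gamma$ that meets $F$ also meets its boundary. By Fact 2.2(b), $F$ is covered by $O(\delta^{1-d})$ such cubes.

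Let $k$ be large, and put $\delta_k:=2e^{-\gamma k}$. If $\omega\in Q\cap W_\xi$ and $\xi(\omega)\notin C_k$, then
$$\omega=\frac{2\pi a+\varphi}{k},\qquad a\in\mathbb Z^d,\quad\varphi\in F\Big(\frac{2\pi a}k,\frac1k,e^{-k}\Big).$$
Only $O(k^d)$ vectors $a$ occur. So these $\omega$ are covered by $O(k^d\delta_k^{1-d})$ cubes of side $\delta_k/k$. For every $s>d-1$,
$$\sum_kk^d\delta_k^{1-d}(\delta_k/k)^s<\infty .$$
Therefore the set of $\omega\in Q\cap W_\xi$ with infinitely many violations has Hausdorff dimension at most $d-1$. Adding these countably many sets to $\mathcal N$ completes the proof. □

## 4 Optimality Conditions for Convex SIP Problems on an Infinite Horizon

### 4.1 Implicit Optimality Criterion

We can now prove the main result.

**Theorem 4.1** [Exact finite reduction] *Let one of Assumptions 1–3 hold. Then, for all large $K$,*
$$\operatorname{aff}E_K=\operatorname{aff}X\qquad\text{and}\qquad\inf_{E_K}c=\inf_Xc .$$
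*In particular, $X=\emptyset$ iff some $E_K$ is empty. If $X\ne\emptyset$, there is a set $J\subset\mathbb N$ with $|J|\le n$ such that the problem*
$$(\mathrm{AP}_J):\qquad\min\ c(x)\quad\text{s.t.}\quad x\in E,\quad x\in C_k,\ k\in J,$$
*has value $v$. Consequently, $x^0\in X$ is optimal in* (SIP) *iff it is optimal in some $(\mathrm{AP}_J)$ with $|J|\le n$.*

*Proof.* Property (D) holds by Propositions 3.3 and 3.4. The set $D:=\{x:c(x)<v\}$ is open and convex, and it misses $X$. Proposition 3.1 with $M=\mathbb R^n$ gives both equalities.

The convex sets $E\cap D,C_0,\dots,C_K$ have empty intersection. By Helly's theorem, so do at most $n+1$ of them. If $X\neq\emptyset$, one of these must be $E\cap D$, and the others define $J$. The last statement follows because $X$ lies in the feasible set of every $(\mathrm{AP}_J)$. □

For linear $c$, the theorem says that each non-strict linear inequality valid on $X$ follows from $E$ and finitely many $C_k$. So adding $E$ restores the finite-consequence property that the Farkas–Minkowski CQ is normally assumed to provide. The infimum need not be attained.

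The horizon $K$ must depend on $c$ in general. For example, the inequalities $x_1+2^{-k}x_2+4^{-k}x_3\le0$ define a cone with infinitely many facets, which is not the closure of a semialgebraic set.

### 4.2 Explicit Optimality Conditions

Let $T=\mathbb N$ and $X\ne\emptyset$. Suppose that the constraints are
$$f_s(x,k):=p_s(x,u(k))\le0$$
for finitely many polynomials $p_s$, and that each $f_s(\cdot,k)$ is convex. Write $p_{s,i}$, $1\le i\le N_s$, for the coefficients of $p_s$ in (1). The next definition carries the immobility orders of [1] over to infinity.

**Definition 4.1** The *immobility order at infinity* $q(s,r)$ is the largest $q\in\{0,\dots,N_s\}$ such that $p_{s,1},\dots,p_{s,q}$ vanish on $X\times\Theta_r$.

Let $Y$ be the set of $x\in\Omega$ such that, for all $s$, $r$ and $\zeta\in\Theta_r$,
$$p_{s,i}(x,\zeta)=0\quad(i\le q(s,r)),\qquad p_{s,q(s,r)+1}(x,\zeta)\le0.\tag{5}$$
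The inequality is omitted if $q(s,r)=N_s$. The equalities amount to finitely many polynomial equations in $x$. The inequalities have compact, finitely representable index sets.

**Theorem 4.2** [Explicit optimality criterion] *In this setting, let one of Assumptions 1–3 hold, let $c$ be differentiable, and put $L:=\operatorname{aff}X$. For $x^0\in X$, the following are equivalent:*

*(i) $x^0$ is optimal in* (SIP);

*(ii) there is a set $J$ of at most $n$ pairs $(s,k)$, active at $x^0$, such that $x^0$ minimizes $c$ on $\{x\in Y:f_s(x,k)\le0,\ (s,k)\in J\}$;*

*(iii) there are a set $J$ of at most $n$ active pairs and numbers $\nu_{sk}\ge0$ such that*
$$\Big(\nabla c(x^0)+\sum_{(s,k)\in J}\nu_{sk}\nabla_xf_s(x^0,k)\Big)^T(x-x^0)\ge0\qquad\forall x\in Y\cap L .$$

*Proof.* By (2), for $x\in E$ the first coefficient $p_{s,i}(x,\cdot)$ that is not identically zero on $\Theta_r$ is nonpositive there. Hence $X\subset Y$, and each of (ii) and (iii) implies (i).

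For each pair $(s,r)$, choose $x^{sr}\in X$. If $q(s,r)<N_s$, choose it so that $p_{s,q(s,r)+1}(x^{sr},\cdot)\not\equiv0$ on $\Theta_r$. Let $N'$ be the number of pairs, and let $\tilde x$ be the average of these points. We claim that
$$z:=(1-\varepsilon)y+\varepsilon\tilde x\in E\qquad\text{for all }y\in Y,\ 0<\varepsilon<1.\tag{6}$$

Let $k\equiv r\pmod P$ and $q=q(s,r)$. By convexity and the feasibility of the chosen points,
$$f_s(z,k)\le(1-\varepsilon)f_s(y,k)+\frac{\varepsilon}{N'}f_s(x^{sr},k).$$
If $q=N_s$, the right side is zero. Otherwise, by (5), it is at most
$$w_{q+1}(k)\Big(\frac{\varepsilon}{N'}\,p_{s,q+1}(x^{sr},\theta^k)+o(1)\Big).$$
The function $p_{s,q+1}(x^{sr},\cdot)$ is negative on $\Theta_r$ outside a closed null set. Equidistribution now gives (6).

Let $x^0$ be optimal. Apply Helly's theorem as in Theorem 4.1, this time to the individual constraints. We obtain at most $n$ pairs $(s,k)$ such that $x^0$ minimizes $c$ on $E$ subject to these constraints. By convexity, inactive pairs can be dropped. Letting $\varepsilon\downarrow0$ in (6) gives (ii).

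Now restrict this problem to $L$, and discard the pairs for which $f_s(\cdot,k)$ vanishes identically on $L$. The set $X$ has interior in $L$, so the remaining polynomials are all negative at some point of $X$. The multiplier theorem under Slater's condition gives the inequality in (iii) on the convex set $E\cap L$. By (6), it extends to $Y\cap L$. □

## 5 Special Cases

**Case 1. Integer variables**

**Theorem 5.1** *Let one of Assumptions 1–3 hold. Then, for all large $K$,*
$$\inf_{E_K\cap\mathbb Z^n}c=\inf_{X\cap\mathbb Z^n}c .$$
*In particular, $X$ has no integer point iff some $E_K$ has none.*

*Proof.* Let $v'$ be the right side, and put $D:=\{c<v'\}$. Then $X\cap D$ has no integer point. For every affine space $M$ spanned by integer points, we show by induction on $\dim M$ that $E_K\cap D\cap M$ has no integer point for large $K$.

If $X\cap D\cap M=\emptyset$, this follows from Proposition 3.1(b). This covers $\dim M=0$.

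If $\operatorname{aff}(X\cap M)\ne M$, then Proposition 3.1(a) places the integer points of $E_K\cap M$ in a fixed proper affine subspace of $M$ for large $K$. Apply the induction hypothesis to the affine hull of the integer points of that subspace.

In the remaining case, the interior $G$ of $X\cap D\cap M$ in $M$ is nonempty. Apply Fact 2.3 to $G$ and the affine lattice $M\cap\mathbb Z^n$. Each set $D\cap M\cap\{\ell_i>0\}$ is convex and open in $M$. It misses the interior of $X\cap M$, hence misses $X$. By Proposition 3.1(b), all these sets miss $E_K$ for large $K$.

So every integer point of $E_K\cap D\cap M$ lies in one of the finitely many hyperplanes $\{\ell_i=0\}$ of $M$. Apply the induction hypothesis to the affine hull of the integer points of each hyperplane. □

**Case 2. Algebraic data**

By a *point test* we mean a procedure that decides whether a given $x\in\mathbb A^n$ belongs to $X$. In the algorithmic statements, convexity of the data is taken as given.

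**Theorem 5.2** *Let Assumption 2 hold, and let $c$ be semialgebraic over $\mathbb A$.*

*(a) The value $v$ is algebraic or infinite. The feasible set and the optimal set contain algebraic points whenever they are nonempty.*

*(b) Given a point test, one can decide whether $X=\emptyset$ and whether $X\cap\mathbb Z^n=\emptyset$. If $X\ne\emptyset$, one can compute $\operatorname{aff}X$ and a relative interior point of $X$. If an optimal solution exists, one can compute one exactly.*

*(c) If the multiplicative group generated by $\theta_1,\dots,\theta_d$ has rank at most one, a point test can be constructed from the data.*

*Proof.* (a) We have $v=\inf_{E_K}c$ for large $K$, and $E_K$ is semialgebraic over $\mathbb A$. If $X\ne\emptyset$, it has interior in $\operatorname{aff}E_K$, where algebraic points are dense. For the optimal set, replace $\Omega$ by $\Omega\cap\{c\le v\}$.

(b) The sets $E_K$ are computable by Proposition 3.2. In parallel, search for an empty $E_K$ and for an algebraic point that passes the test. By Theorem 4.1 and part (a), exactly one search succeeds.

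The integer case follows in the same way from Theorem 5.1, since it is decidable whether a convex semialgebraic set over $\mathbb A$ contains an integer point [24].

To find $\operatorname{aff}X$, search for $K$ and affinely independent feasible algebraic points that span $\operatorname{aff}E_K$. Their barycentre is a relative interior point of $X$. To optimize, search for $K$ and a feasible algebraic point $x$ with $c(x)=\inf_{E_K}c$.

(c) First decide whether $x\in E$. If it is, the proof of Proposition 3.3 gives a time after which $x$ satisfies all constraints. The group $\mathcal G$ is now cyclic, so this time is computable by Fact 2.1. Check the earlier constraints directly. □

A point test is itself the consistency problem with $\Omega$ replaced by $\Omega\cap\{x\}$. So, under Assumption 2, the two problems are Turing equivalent.

For non-strict polynomial inequalities, a point test consists of instances of the Positivity Problem for linear recurrences [25]. Its decidability is open in general, and we do not settle it. In the setting of Section 4.2, the immobile indices are exactly those active at the relative interior point found in (b).

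**Case 3. Linear loops with a set of initial states**

Consider the loop "while $z\in G$ do $z\leftarrow Az+a$", started from a point of $\Omega$. Here $G\subset\mathbb R^n$ is given by finitely many strict or non-strict linear inequalities, $\Omega$ is convex and semialgebraic, and all data are over $\mathbb A$.

**Corollary 5.1** *Suppose that every nonzero eigenvalue $\lambda$ of $A$ for which $\lambda/|\lambda|$ is not a root of unity is semisimple. Then termination from all points of $\Omega$, or of $\Omega\cap\mathbb Z^n$, is decidable given a procedure for termination from a single algebraic point. It is decidable outright if, in addition, the numbers $\lambda/|\lambda|$ generate a group of rank at most one.*

*Proof.* Write the update as a linear map in dimension $n+1$, which adds the eigenvalue $1$. By the Jordan form, the state after $n+k$ steps is affine in the initial state, with coefficients that are polynomials in $u(k)$. Powers of $k$ accompany only non-semisimple eigenvalues.

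Move the first $n$ constraints into $\Omega$. Then Assumption 2 holds, and $X$ is the set of non-terminating initial states. Apply Theorem 5.2. □

Both hypotheses hold for every matrix with real spectrum, and for every matrix when $n\le3$.

Convexity cannot be dropped from Theorem 5.2. The constraints $x_i\ge0$ and $(x_i-k)(x_i-k-1)\ge0$, $k\in\mathbb N$, force $x_i\in\mathbb N$. With one more polynomial equation, consistency becomes Hilbert's tenth problem.

## 6 Examples

In all examples $T=\mathbb N$ and $\Omega=\mathbb R^n$.

**Example 6.1** Let $e^{i\omega}=(3+4i)/5$. Minimize $-x_1-x_2$ subject to
$$x_4\cos k\omega+2^{-k}(x_1\cos k\omega+x_2\sin k\omega-1)-4^{-k}x_3\le0,\qquad k\in\mathbb N.$$
The origin satisfies all constraints strictly. Yet every finite subproblem has value $-\infty$, because $x_3$ can be made large.

Assumption 2 holds, $P=1$, and $\Theta_0$ is the unit circle. Feasibility forces $x_4=0$, so the immobility order is one and
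$$Y=\{x:\ x_4=0,\ x_1^2+x_2^2\le1\}.$$
The feasible point $x^0=(1/\sqrt2,1/\sqrt2,1,0)$ satisfies Theorem 4.2(ii) with $J=\emptyset$. Hence $v=-\sqrt2$. No constraint is active at $x^0$, so the ordinary KKT conditions fail.

**Example 6.2** The restrictions on powers of $t$ in Assumptions 2 and 3 cannot be omitted. Let $\omega/\pi$ be any irrational number, and minimize $-x$ subject to
$$kx\le k^2(1-\cos k\omega),\qquad k\in\mathbb N.$$
Dirichlet's theorem gives $\liminf k(1-\cos k\omega)=0$, so $X=(-\infty,0]$. However, $E=\mathbb R$, and every $E_K$ contains positive numbers.

**Example 6.3** For exceptional frequencies, no other convex semialgebraic set can take the place of $E$. Put $y_k:=2^k|\sin k\omega|$ and consider the linear constraints
$$2y_kx_1-x_2\le y_k^2+2^{-k},\qquad k\in\mathbb N.$$

Choose integers $1\le j_\nu\le\nu$ so that each positive integer occurs infinitely often. Let $\omega=\pi\beta$, where $\beta\in(0,1)$ has convergent denominators $q_\nu$ and partial quotients
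$$a_1=1,\qquad a_{\nu+1}=\big\lceil\pi2^{q_\nu}/(j_\nu q_\nu)\big\rceil .$$
Write $\|\cdot\|$ for the distance to $\mathbb Z$. Since $a_\nu\to\infty$, we have $\|q_\nu\beta\|\sim1/(a_{\nu+1}q_\nu)$. Hence $y_{q_\nu}/j_\nu\to1$.

For any other $k\ge1$, Legendre's theorem shows that either $\|k\beta\|\ge1/(2k)$, or $k=lq_\nu$ with $l\ge2$ and
$$\|k\beta\|\ge\|q_\nu\beta\|\ge\kappa2^{-k/2},$$
where $\kappa>0$ is a constant. So $y_k\to\infty$ along these $k$. The finite limit points of $(y_k)$ are therefore exactly the positive integers, and $\Lambda:=\operatorname{cl}\{y_k\}$ is countable.

Suppose that a convex set $E'\supset X$, together with finitely many constraints, gives the exact value for each linear objective. Put
$$h(y):=\sup_{x\in E'}(2yx_1-x_2).$$

If $y$ is a positive integer, then $2yx_1-x_2\le y^2$ on $X$. Equality holds at the feasible point $(y,y^2)$, where no constraint is active. By convexity, this point is then a maximizer on $E'$ as well, so $h(y)=y^2$.

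If $y$ has distance $\delta>0$ from $\Lambda$, then $(y,y^2-\delta^2)\in X$, so $h(y)>y^2$.

Thus $\{y:h(y)=y^2\}$ is countably infinite. Consequently, $E'$ is not semialgebraic, nor definable in any o-minimal expansion of the real field.

## 7 Perspectives

Three questions remain open.

The first concerns powers of $t$ multiplying aperiodic oscillations. Replace $k^2$ by $k^3$ in Example 6.2. Then $X$ contains a positive number iff $\omega/2\pi$ is badly approximable. An algorithm covering this case would therefore answer Diophantine questions of the kind identified in [25]. For generic frequencies, a smaller hidden constraint set of Khintchine type may still exist.

The second is continuous time with specific algebraic exponents and incommensurable frequencies. Proposition 3.4 does not decide whether a given $\omega$ is exceptional. Related obstacles are discussed in [26].

The third is quantitative. Our proofs give no bound on the horizon $K$ or on the running time in Theorem 5.2.

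## 8 Conclusions

Under any of Assumptions 1–3, all that finite truncations of an infinite-horizon convex problem miss is captured by one condition: violations have density zero. This gives exact finite reductions and optimality criteria without a CQ. Under Assumption 2, it also reduces consistency over the reals and the integers to testing single points. The examples show that the reduction can fail when the restrictions on frequencies or on powers of time are removed.
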